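# Dynamic self-triggered control with polylogarithmic sampling rate for well-damped, incrementally passive high-gain feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic self-triggered control (STC) uses an internal variable to decide when to sample next. It saves samples in examples, but the sampling rates certified by hybrid Lyapunov functions grow at least linearly with the feedback gain $L$. We show that a dynamic variable can make this growth polylogarithmic. We consider nonlinear loops in which an incrementally passive feedback acts on $m$ outputs of relative degree one, while the remaining dynamics and a Lyapunov function obey bounds independent of $L$. Damping is measured by an index $\Lambda$, the largest ratio of path length to displacement in the fast dynamics. The proposed mechanism uses only these bounds and no model. It retains any decay rate below the certified continuous-time one with $O(\Lambda^q\log^m L)$ samples per unit time, where $q$ depends only on $m$. For fixed $\Lambda\ge\sqrt m$ and a small positive level of relative disturbances, the optimal worst-case rate is $\Theta(\log^m L)$ for STC and $\Theta(\log^{m-1}L)$ for event-triggered control. Static STC with the same transient bound needs $\Omega(L)$. For $m\ge2$, polynomial dependence on $\Lambda$ is unavoidable. The results concern orders of growth, and our constants are large.

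## I. Introduction

Event-triggered control (ETC) and self-triggered control (STC) aim to run a given feedback law with few samples [1], [2]. ETC watches the state continuously, whereas STC commits to the next sampling instant in advance. Following Girard's work on ETC [3], Hertneck and Allgöwer [4] introduced a dynamic variable into STC. Their mechanism lets a Lyapunov function increase as long as it stays below an average of its past values. In their example this saves many samples. Other filters and perturbed systems are treated in [5].

The sampling interval guaranteed in [4], [5] is nevertheless a periodic one, obtained from the hybrid Lyapunov bound of [6]. For $\dot y=-L\hat y$ it must be below $2/L$. For a given linear loop, abstractions can optimize the average interval [7], but they do not show how it scales. This leaves the question of whether a dynamic variable improves only constants, or changes how the sampling rate depends on the gain.

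We answer this question for incrementally passive feedback around outputs of relative degree one. This class includes smoothed sliding-mode terms, saturations, stiff penalties and nonsymmetric couplings. Let $m$ be the number of inputs. Assume that the damping index and the remaining dynamics obey bounds independent of $L$, and that small relative disturbances are present. For a common transient bound, the best worst-case rates are as follows.

| Sampling rule | Samples per unit time |
|---|---|
| Periodic sampling or static STC | $\Omega(L)$ |
| Fixed aperiodic schedule | $\Omega(\sqrt L)$ |
| Dynamic STC | $\Theta(\log^m L)$ |
| ETC | $\Theta(\log^{m-1}L)$ |

Memory thus gives an exponential saving, and continuous monitoring gives exactly one further logarithmic factor.

Our mechanism repairs long intervals by bursts of short ones. This idea comes from explicit integrators for stiff equations [8], [9]. The closest results we know concern gradient descent. Kelner et al. [10] nest long and short steps and obtain powers of a logarithm, for sums of well-conditioned functions on orthogonal subspaces. Davis et al. [11] obtain local, nearly linear convergence under fourth-order growth. For general strongly convex functions in unrestricted dimension, fixed schedules have cost polynomial in the condition number [12].

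Here the feedback need not have a potential, a decomposition or separated time scales. The main step is a search procedure that finds the fast directions online. Its analysis uses only passivity and a bound on path length.

Section II describes the loop, and Section III gives the assumptions and two preliminary results. Section IV presents the mechanism, its guarantees and the lower bounds. An example and a summary follow in Sections V and VI. Proofs are in the appendix.

### Notation and definitions

We write $|\cdot|$ for the Euclidean norm, $\Pi_S$ for the orthogonal projection onto a subspace $S$, and $\operatorname{dist}(d,S)=|d-\Pi_Sd|$. Throughout, $L\ge2$ and $J:=\log_2L$.

## II. Setup

Let $x=(z,y)\in\mathbb R^{n-m}\times\mathbb R^m$ and $B=[0\ \ I_m]^\top$. Given sampling instants $0=t_0<t_1<\dots$, put $\hat x=(\hat z,\hat y)=x(t_j)$ on $[t_j,t_{j+1})$. The loop is
$$\dot x=f_0(x,\hat x)+Bv(\hat y)+w. \tag{1}$$
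Here $v$ is the high-gain part of the controller, and $f_0$ contains the plant and the rest of the controller. A plant that is affine in the input, with constant input matrix and a square linear output of relative degree one, takes this form after linear changes of coordinates.

The disturbance is measurable and satisfies
$$|w(t)|\le\omega\,\big(|\hat x|+|v(\hat y)|+\bar w\big), \tag{2}$$
with $\omega\in[0,1]$ and a known $\bar w\ge0$. This covers actuator errors, model errors and persistent disturbances.

An STC mechanism chooses $t_{j+1}$ at time $t_j$ from the samples so far. It is *static* if $t_{j+1}-t_j$ is a function of $x(t_j)$ alone. An ETC mechanism may also use the state between samples.

Fix a Lyapunov function $V$, a level $c\in(0,\infty]$ with $c\ge\bar w^2$, and a decay rate $\epsilon_{\rm ref}>0$.

**Definition 1.** A mechanism is *admissible* if, whenever $V(x(0))\le c$ and (2) holds, $t_j\to\infty$ and
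$$V(x(t))\le2\max\{e^{-\epsilon_{\rm ref}t}V(x(0)),\ \bar w^2\}\quad\text{for all }t\ge0. \tag{3}$$
Its *sampling rate* is the supremum of $\limsup_{j\to\infty}j/t_j$ over these solutions.

## III. Preliminaries

The first assumption concerns the continuous-time loop. Its constants do not involve the gain.

**Assumption 1.** There are $\ell\ge2$ and $\epsilon>\epsilon_{\rm ref}$ such that the following holds for $|x|,|\hat x|\le2\sqrt c$. The map $f_0$ is $\ell$-Lipschitz in each argument, with $f_0(0,0)=0$. The gradient of $V$ is $\ell$-Lipschitz, $V(0)=0$, $V(x)\ge|x|^2$, and
$$\langle\nabla V(x),f_0(x,x)+Bv(y)\rangle\le-\epsilon V(x).$$

**Assumption 2.** The map $v:\mathbb R^m\to\mathbb R^m$ is $L$-Lipschitz, $v(0)=0$, and $-v$ is incrementally passive:
$$\delta(p,p'):=-\langle v(p)-v(p'),p-p'\rangle\ge0\quad\text{for all }p,p'. \tag{4}$$
Moreover, for some $\Lambda\ge1$, every solution of $\dot\varphi=v(\varphi)$ satisfies
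$$\int_0^T|\dot\varphi|\,dt\le\Lambda\max_{0\le t\le T}|\varphi(t)-\varphi(0)|\quad\text{for all }T\le1. \tag{5}$$

We call the least such $\Lambda$ the *oscillation index* of $v$. It is large for lightly damped fast rotations, but stiffness alone does not make it large.

**Proposition 1.** Let $v$ be $L$-Lipschitz and satisfy (4).

(a) Its index is at most $2L$. If $\delta(p,p')\ge\mu|p-p'|^2$ with $\mu>0$, it is at most $2L/\mu$.

(b) If $-v$ is the gradient of a convex function, its index is bounded in terms of $m$ alone.

(c) Suppose that $-v$ is angle-bounded [13] with constant $\sigma\ge1$, that is,
$$\langle v(p'')-v(p),p''-p'\rangle\le\sigma\,\delta(p,p')\quad\text{for all }p,p',p''. \tag{6}$$
Then its index is at most $24\sigma\lceil J\rceil+2$.

*Proof.* See Appendix A.

We describe sampled outputs by *paths*. A path is a finite sequence
$$y_{i+1}=y_i+h_iv(y_i)+\xi_i,\qquad h_i\ge0,\quad\textstyle\sum_ih_i\le1.$$
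Step $i$ has *length* $s_i=h_i|v(y_i)|$. If $v(y_i)\ne0$, it has *direction* $d_i=d(y_i)$, where $d(y)=v(y)/|v(y)|$. For a path or a piece of it, we write $D$ for its diameter and
$$\operatorname{len}=\sum s_i,\qquad E=\sum s_i^2,\qquad\Xi=\sum|\xi_i|.$$
Put $b=\lceil8\Lambda\rceil$, $\zeta=1/(50b^5)$ and $C_*=b^3\zeta^{-3/2}$.

**Proposition 2.** Let Assumption 2 hold. If a path consists of $T\ge1$ consecutive pieces, each with diameter at least $r>0$ and with $E\le\zeta^2r^2$, then
$$T<C_*\left(\frac{D+\Xi}{r}\right)^{3/2}. \tag{7}$$

*Proof.* See Appendix B.

What matters is that the exponent in (7) is below 2. A path that keeps moving with small steps and small errors spreads out faster than a random walk.

## IV. Dynamic STC with stability and rate guarantees

### A. General idea for the mechanism

As in [4], a variable $\eta$ filters past values of $V$, and $V$ need not decrease monotonically. Put $R=\sqrt\eta$. If $|v(y)|\le KR$ for a constant $K$, the input can be held for a time independent of $L$. Such a hold may excite the fast dynamics, so that $|v(y)|>KR$ at the next sample.

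The feedback then dominates $f_0$ and $w$. Up to a small relative error, $y$ moves in the direction $d(y)$, and the sampling interval determines how far. The task is to return to $|v(y)|\le KR$ in few steps, by choosing only their lengths.

To do so, the mechanism takes steps whose directions cover a subspace. If they carry $y$ out of a ball, it keeps the radius of the ball. If they cancel, passivity confines the later motion, and it halves the radius. This radius update is borrowed from direct search [14]. Directions cannot be chosen here, so a missing direction is obtained by running the same procedure in one dimension less.

### B. Determining the next sampling instant

A *step of length* $s$ means holding the input for the time $s/|v(y)|$. Below, $y$ and $d$ refer to the latest sample. The parameters $M_k,a_k,\theta_k,\alpha_k$ are given in Appendix C, with $\alpha_0=1/2$.

**Algorithm 1.** $\mathrm{Search}(S,r)$, for a subspace $S$ of dimension $k\ge1$.

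1. Start a *stage*: set $p\leftarrow y$ and let $Q$ be the identity on $S$.
2. Repeat $M_k$ times:
   - (i) Let $\nu\in S$ be a unit eigenvector for the least eigenvalue of $Q$. Set $S'\leftarrow S\cap\nu^\perp$.
   - (ii) Run $\mathrm{Search}(S',\theta_kr)$ for as long as $\operatorname{dist}(d,S')<\alpha_{k-1}$.
   - (iii) Set $Q\leftarrow Q+(\Pi_Sd)(\Pi_Sd)^\top$ and take a step of length $a_kr$.
3. Set $r\leftarrow r/2$ and go to 1.

*Exit rule.* As soon as a sample satisfies $|y-p|\ge r$, abandon the stage and all calls nested in it, and go to 1 with the same $r$.

After every step, the conditions of all active calls are tested, outermost first. For $k=1$, line (ii) is empty because $\operatorname{dist}(d,\{0\})=1$. A stage ended by the exit rule is a *travel stage*. A stage that reaches line 3 is *complete*.

Time is divided into *windows*, and $\eta$ is updated once per window. The constants $K$ and $\theta$ are given in Appendix D. Initially $\eta=\tau=0$.

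**Algorithm 2.** Dynamic STC mechanism at $t_j$.

1. Let $\tau$ be the age of the current window. If $j=0$ or $\tau\ge1/2$, end any running search, set
$$\eta\leftarrow\max\{e^{-\epsilon_{\rm ref}\tau}\eta,\ V(x),\ \bar w^2\},\qquad R\leftarrow\sqrt\eta,$$
and open a new window.
2. If $|v(y)|\le KR$, end any running search and hold the input for the time $\theta/K$.
3. Otherwise, start $\mathrm{Search}(\mathbb R^m,\theta R)$ unless it is running, and take its next step.

The dynamic variable consists of $\eta$, $\tau$ and the data of at most $m$ nested calls, in total $O(m^3)$ numbers. The mechanism reads only $V(x)$, $y$ and the input value $v(y)$ at sampling instants.

The *event-triggered variant* differs in one point. A step in line (iii) of a call with $k=1$ is cut short at the first time when $|v(y(t))|\le KR$ or $\operatorname{dist}(d(y(t)),S)\ge\alpha_1$.

To analyze the search, put $\kappa=\alpha_m$. A *run* of $\mathrm{Search}(S,r_0)$ is a path formed by finitely many of its initial steps, including nested ones, such that every step satisfies
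$$|\xi_i|\le\kappa s_i,\qquad|v(y_i)|>r_0,\qquad\operatorname{dist}(d_i,S)<\alpha_k. \tag{8}$$
Calls nested in a run are again runs.

**Proposition 3.** Let Assumption 2 hold. There are numbers $P_k,T_k,C_k$ such that every run with $\dim S=k$ has the following properties.

(a) A stage of radius $r$ has $\operatorname{len}\le P_kr$ and $E\le\zeta^2r^2$. It has at most $C_kJ^{k-1}$ steps, each of length at most $a_kr\le r/2$.

(b) At most $4J$ radii smaller than $r_0$ occur, each in at most $T_k$ stages.

(c) If $|v(y_i)|\le ALr_0$ at all steps, with $A\ge1$, then $h_i\ge1/(C_kAL)$ for all $i$.

These numbers and the parameters depend only on $m$ and $\Lambda$. For fixed $m$, they and their reciprocals are bounded by a polynomial in $\Lambda$.

*Proof.* See Appendix C.

### C. Stability and rate results

**Theorem 1.** There are $q=q(m)$ and $C=C(m,\ell,\epsilon,\epsilon_{\rm ref})$ with the following property. Let Assumptions 1 and 2 hold, and let $\omega\le1/(C\Lambda^q)$. Then Algorithm 2, with parameters depending only on $m,\ell,\epsilon,\epsilon_{\rm ref},\Lambda$, is admissible. Every time interval of length one contains at most
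$$C\Lambda^q(\log_2L)^m$$
sampling instants, and $t_{j+1}-t_j\ge1/(C\Lambda^qL)$ for all $j$.

The event-triggered variant is also admissible. It has at most $C\Lambda^q(\log_2L)^{m-1}$ sampling instants in every time interval of length one.

*Proof.* See Appendix D.

By Proposition 1, a single mechanism achieves the rate $O(\log^mL)$ for all convex gradient feedbacks, without knowing $L$. For angle-bounded feedbacks with fixed $\sigma$, the rate is polylogarithmic in $L$ and the tolerated level $\omega$ is inverse polylogarithmic.

In parts (a), (c) and (d) of the next theorem, the mechanism may know the loop exactly.

**Theorem 2.** Let $0<\omega\le1$, $\bar w=0$, $c=\infty$ and $0<\epsilon_{\rm ref}<2$. Consider linear loops that satisfy Assumptions 1 and 2 with $V=|x|^2$ and $\ell=\epsilon=2$.

(a) On some loop of index 1, every admissible static STC mechanism has rate at least $L/3$.

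(b) A fixed sampling sequence that is admissible for all loops of index 1 has rate at least $\epsilon_{\rm ref}(\sqrt L-1)/4$.

(c) There is $\gamma=\gamma(m,\omega)>0$ such that, on some loop of index at most $\sqrt m$, every admissible STC mechanism has rate at least $\gamma\epsilon_{\rm ref}J^m$. On the same loop, every admissible ETC mechanism has rate at least $\gamma\epsilon_{\rm ref}J^{m-1}$.

(d) Let $m\ge2$ and $3\le\Lambda\le2L$. On some loop of index at most $\Lambda$, every admissible mechanism has rate at least $\epsilon_{\rm ref}\Lambda^2/8$. This also holds for $\omega=0$.

*Proof.* See Appendix E.

Together, the two theorems give the optimal orders.

**Corollary 1.** Fix $m$, $\ell\ge2$ and $0<\epsilon_{\rm ref}<\epsilon\le2$, and let $\bar w=0$, $c=\infty$. Consider the least sampling rate that can be guaranteed for all loops satisfying Assumptions 1 and 2.

(a) For fixed $\Lambda\ge\sqrt m$ and fixed, sufficiently small $\omega>0$, it is $\Theta(\log^mL)$ for STC and $\Theta(\log^{m-1}L)$ for ETC.

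(b) For $m\ge2$, $\omega=0$ and $\Lambda=\Lambda(L)\in[3,2L]$, it is polylogarithmic in $L$ if and only if $\Lambda(L)$ is. This holds for both STC and ETC.

**Remark 1.** Theorem 1 reduces the number of samples, not their minimum spacing. On $\dot y=-L\hat y$, every stabilizing mechanism needs some intervals shorter than $2/L$. For the event-triggered variant we bound the number of samples but claim no minimum spacing.

## V. Example

Take $m$ copies of the forced Van der Pol oscillator used in [4],
$$\dot z_i=p_i,\qquad\dot p_i=(1-z_i^2)p_i-z_i+\hat u_i.$$
Put $y=z+p$ and $u_i=-(2-z_i^2)p_i-y_i+v_i(y)$. In the coordinates $(z,y)$ the loop has the form (1), with a polynomial $f_0$ that does not depend on $v$. Under continuous feedback,
$$\dot z=-z+y,\qquad\dot y=-z-y+v(y).$$
By (4), $V=|z|^2+|y|^2$ satisfies $\dot V\le-2V$. Hence Assumption 1 holds for each finite $c$, with $\ell$ independent of $v$.

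First let
$$v(y)=-\sum_i\lambda_i\,g_i\,\psi_i(g_i^\top y),$$
with unit vectors $g_i$, gains $\lambda_i>0$ and nondecreasing 1-Lipschitz functions $\psi_i$ that vanish at zero. These may be saturations or dead zones, and there may be any number of them. Then $-v$ is a convex gradient, and we can take $L=\max\{2,\sum_i\lambda_i\}$. Algorithm 2 needs $O(\log^mL)$ samples per unit time.

Now add terms $-\lambda F^\top\Psi(Fy)$ with $\lambda>0$ and an arbitrary matrix $F$. Let $\Psi(0)=0$, and let $\Psi$ be strongly monotone with modulus 1 and $\beta$-Lipschitz. Such terms need not be gradients. Completing a square gives (6) with $\sigma=\max\{1,\beta^2/4\}$. Convex gradients satisfy (6) with $\sigma=1$, and (6) is preserved under sums. The rate therefore remains polylogarithmic in the total gain.

## VI. Summary and outlook

For well-damped, incrementally passive feedback of relative degree one, a dynamic variable lowers the worst-case sampling rate from at least linear to polylogarithmic in the gain. With a fixed oscillation index and small relative disturbances, we determined the exact order for both STC and ETC.

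Our bound on $q$ grows exponentially with $m$, and the constants are far too large for direct tuning. Practical parameter choices, the sharp dependence on $\Lambda$ and higher relative degree remain open.

## Appendix

### A. Proof of Proposition 1

By (4), $|\varphi(t+\tau)-\varphi(t)|$ is nonincreasing in $t$ for each $\tau>0$. Hence so is the speed $|\dot\varphi(t)|$. Let $u_0=|\dot\varphi(0)|$, and let $D$ be the maximum in (5).

(a) Since $|\dot\varphi(t)-\dot\varphi(0)|\le Lu_0t$, integration gives
$$D\ge\tfrac12u_0\min\{T,1/L\}\ge\frac{u_0T}{2L}. \tag{9}$$
The length is at most $u_0T$, which proves the first claim. In the second case the speed decays at rate $\mu\le L$. The length is then at most $u_0\min\{T,1/\mu\}\le2LD/\mu$.

(b) Gradient trajectories of convex functions are self-contracted. A self-contracted curve in $\mathbb R^m$ has length at most a constant, depending only on $m$, times its diameter [15], [16]. The diameter is at most $2D$.

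(c) Put
$$g_\tau(t)=\langle\dot\varphi(t),\varphi(t+\tau)-\varphi(t)\rangle,\qquad\delta_\tau(t)=\delta(\varphi(t),\varphi(t+\tau)).$$
Applying (6) to $\varphi(t),\varphi(t+\tau),\varphi(t+2\tau)$ gives
$$g_{2\tau}(t)\ge g_\tau(t)+g_\tau(t+\tau)-\sigma\delta_\tau(t)-\delta_\tau(t+\tau).$$
Let $0<H\le T/2$ and $\tau_k=2^{-k}H$. Iterating and passing to the limit, we obtain
$$g_H(t)\ge\int_t^{t+H}|\dot\varphi|^2-\sigma\sum_{k\ge1}\sum_{i=0}^{2^k-1}\delta_{\tau_k}(t+i\tau_k).$$

We average over $t\in[0,H]$. Since $\delta_\tau=-\frac12\frac d{dt}|\varphi(t+\tau)-\varphi(t)|^2$, the average of the double sum is at most
$$\sum_{k\ge1}\frac{\min\{u_0\tau_k,D\}^2}{2\tau_k}\le2u_0D.$$
Also $g_H\le u_0D$. Therefore $H|\dot\varphi(2H)|^2\le3\sigma u_0D$. If $|\dot\varphi(2H)|\ge u_0/2$, the length on $[0,2H]$ is at most $2Hu_0\le24\sigma D$.

By the first sentence of this proof, the same bound with the same $D$ holds on every subinterval of $[0,T]$ on which the speed falls by at most half. After $\lceil J\rceil$ halvings the speed is at most $u_0/L$. The remaining length is then at most $2D$ by (9). ∎

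### B. Proof of Proposition 2

*Comparison with the flow.* We first derive an error estimate of a kind familiar for monotone evolution equations [17].

Consider any path. Interpolate step $i$ by moving from $y_i$ with velocity $v(y_i)$ for the time $h_i$ and then jumping by $\xi_i$. Call the result $y(t)$. Let $\varphi$ solve $\dot\varphi=v(\varphi)$ from the same initial point for the same total time. Let $X$ be the length of $\varphi$, and let $e$ be the largest value of $|y-\varphi|$, including values before and after jumps.

During step $i$, (4) gives
$$\tfrac d{dt}|y-\varphi|^2\le2\langle v(y_i)-\dot\varphi,\ y-y_i\rangle.$$
The integral of the right side is at most $s_i^2+2s_i\int|\dot\varphi|$. The jump adds at most $2e|\xi_i|$. Summing, $e^2\le E+2\sqrt E\,X+2e\,\Xi$, so
$$e\le2\Xi+\sqrt E+(2\sqrt E\,X)^{1/2}. \tag{10}$$

*Induction over scales.* A *block of level* $i$ consists of $b^{3i}$ consecutive pieces. We claim that each such block has
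$$D\ge b^{2i}r\quad\text{or}\quad\Xi\ge\zeta b^{2i}r. \tag{11}$$
For $i=0$ this holds by assumption.

Assume (11) at level $i$. Put $\rho=b^{2i}r$ and $\rho'=\zeta b^2\rho=\rho/(50b^3)$. Take a block of level $i+1$ with $\Xi<\rho'$. It has $\sqrt E\le b^{3(i+1)/2}\zeta r\le\rho'$, so (10) gives
$$e\le3\rho'+(2\rho'X)^{1/2}.$$
Fewer than $b^2$ of its $b^3$ sub-blocks have $\Xi\ge\zeta\rho$. At least $b^3/2$ of them therefore have diameter at least $\rho$, and
$$X\ge\tfrac12b^3(\rho-2e).$$

If $X\le b^3\rho/4$, then $e\le3\rho'+\rho/10<\rho/4$, which contradicts the last display. Hence $X>b^3\rho/4$. It follows that $\rho'<2X/(25b^6)$ and
$$e+\rho'\le X/b^3\le X/(2\Lambda).$$
The interpolation stays within $D+\rho'$ of the initial point, so (5) gives $X\le\Lambda(D+\rho'+e)$. Thus $D\ge X/(2\Lambda)\ge b^2\rho$, which proves (11).

Finally choose $i$ with $b^{3i}\le T<b^{3i+3}$. By (11), the whole path has $D+\Xi\ge\zeta b^{2i}r$, and (7) follows. ∎

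### C. Proof of Proposition 3

Set $P_0=T_0=1$. For $k=1,\dots,m$, let $M_k$ be the least positive integer for which $a_k=\zeta/\sqrt{2M_k}$ satisfies
$$a_k\left(\frac{M_k\alpha_{k-1}^2}{4k\ln(1+M_k)}-1\right)\ge4. \tag{12}$$
Then define, in this order,
$$\theta_k=\left(\frac{a_k^2}{(13C_*+T_{k-1})P_{k-1}}\right)^2,\qquad N_k=\big\lceil C_*(5/\theta_k)^{3/2}\big\rceil,$$
$$P_k=4+M_k\big(1+(N_k+T_{k-1})P_{k-1}\big),\qquad T_k=\big\lceil C_*^4(10P_k)^6\big\rceil,$$
$$\alpha_k=\min\left\{\frac{\alpha_{k-1}}2,\ \frac1{4T_kP_k}\right\}.$$
For fixed $m$, these numbers and their reciprocals are polynomially bounded in $\Lambda$. Note that $\kappa\le\alpha_k$ for all $k$. We argue by induction on $k$.

*Step 1: one stage.* For $k=1$ there are no nested steps, and (a) is immediate.

Let $k\ge2$, and consider a stage with radius $r$ and initial point $p$. Nested steps have length at most $\theta_kr\le a_kr$. By the exit rule, all points of the stage lie within $2r$ of $p$.

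Suppose a nested run had $N_k$ travel stages at its initial radius $\theta_kr$. Together they would have $D\le4r$ and $\Xi\le\kappa N_kP_{k-1}r\le r$, contradicting Proposition 2. So it has at most $N_k$ stages at that radius. By the induction hypothesis and the choice of $\theta_k$, the nested run has
$$\operatorname{len}\le(N_k+T_{k-1})P_{k-1}\theta_kr,\qquad E\le\theta_kr\operatorname{len}\le a_k^2r^2.$$
It has at most $(N_k+4JT_{k-1})C_{k-1}J^{k-2}$ steps.

The stage contains at most $M_k$ nested runs and $M_k$ steps from line (iii). Since $2M_ka_k^2=\zeta^2$, this proves (a).

*Step 2: directions in a complete stage.* At each execution of line (iii),
$$\langle d,\nu\rangle^2=\operatorname{dist}(d,S')^2-\operatorname{dist}(d,S)^2\ge\alpha_{k-1}^2/2.$$
We use a determinant argument from least-squares theory [18]. Let $\mu\ge1$ be the least eigenvalue of $Q$ at the end of the stage. Each update multiplies $\det Q$ by
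$$1+(\Pi_Sd)^\top Q^{-1}\Pi_Sd\ge1+\frac{\alpha_{k-1}^2}{2\mu}.$$
At the end, $\det Q\le(1+M_k)^k$. Hence $\mu\ge M_k\alpha_{k-1}^2/(4k\ln(1+M_k))$.

By (12), every unit vector $u\in S$ satisfies
$$\sum_is_i|\langle d_i,u\rangle|\ge a_kr(\mu-1)\ge4r, \tag{13}$$
where the sum runs over all steps of the stage. A complete stage stays within $r$ of $p$, so
$$\Big|\sum_is_id_i\Big|\le r+\kappa P_kr\le2r. \tag{14}$$
By (13) and (14), the negative terms $s_i\langle d_i,u\rangle$ sum to at most $-r$. As $\operatorname{len}\le P_kr$, we conclude:
$$\text{for each unit }u\in S,\text{ some step has }\langle d_i,u\rangle\le-1/P_k. \tag{15}$$

*Step 3: the number of radii.* Every complete stage satisfies
$$|v(p)|\le4Lr. \tag{16}$$
Otherwise $|v(y_i)-v(p)|<|v(p)|/4$ throughout the stage, so $\langle d_i,d(p)\rangle\ge3/5$ for all $i$. Since $\operatorname{len}\ge4r$ by (13), this contradicts (14).

By (8) and (16), a complete stage has $r>r_0/(4L)$. There are thus at most $J+3\le4J$ complete stages.

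*Step 4: confinement.* Write $P=P_k$ and $T=T_k$. Suppose a complete stage, with radius $r$ and initial point $p$, is followed by $T$ travel stages of radius $r/2$. All these stages together have $\operatorname{len}\le2TPr$. By (8), they have $\Xi\le r/2$, and each of their points $y$ satisfies
$$\operatorname{dist}(y-p,S)\le(\alpha_k+\kappa)\,2TPr\le r.$$

We claim that every point $y$ from which these travel stages take a step satisfies
$$\langle d(y),y-p\rangle\le3Pr. \tag{17}$$
This is clear if $|\Pi_S(y-p)|\le2Pr$. Otherwise apply (15) to the direction of $\Pi_S(y-p)$. It gives a point $y_i$ of the complete stage with
$$\langle d_i,y-y_i\rangle\le-2r+r+r=0.$$
By (4), $\langle v(y),y-y_i\rangle\le\langle v(y_i),y-y_i\rangle\le0$. Hence $\langle d(y),y-p\rangle\le|y_i-p|\le r$, which proves (17).

Before its error is added, a step of length $s$ therefore increases $|y-p|^2$ by at most $6Prs+s^2\le7Prs$. The travel stages have total length at most $TPr/2$. By induction over their steps, all their points satisfy
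$$|y-p|\le\big(r^2+\tfrac72P^2Tr^2\big)^{1/2}+\Xi\le2P\sqrt T\,r+r/2.$$
So they have $D+\Xi\le5P\sqrt T\,r$. Proposition 2 with radius $r/2$ yields
$$T<C_*(10P\sqrt T)^{3/2},\quad\text{that is,}\quad T<C_*^4(10P)^6.$$
This contradicts the choice of $T_k$. Each radius below $r_0$ thus has at most $T_k-1$ travel stages and one further stage. With Step 3, this proves (b).

*Step 5: durations.* All stages of a radius $r<r_0$ lie within $2r+2T_kr$ of the initial point of the preceding complete stage, whose radius is $2r$. By (16), $|v|\le(10+2T_k)Lr$ on them.

With $A'=(10+2T_k)A$, every step of a stage of radius $r\le r_0$ therefore has $|v|\le A'Lr$. Steps from line (iii) last at least $a_k/(A'L)$. By induction, nested steps last at least $\theta_k/(C_{k-1}A'L)$. This proves (c). All requirements on $C_k$ are polynomial in $\Lambda$. ∎

### D. Proof of Theorem 1

Put $K=12\ell/\kappa$ and $Z=3K(1+T_m)P_m$. For $\theta\in(0,1/4]$, to be fixed in Step 3, put
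$$N=\Big\lceil C_*\big((2Z+6\ell+5)/\theta\big)^{3/2}\Big\rceil,$$
and require $\omega\le\min\{\kappa/2,\ \theta,\ 1/(NP_m)\}$.

Consider a window with $V(x)\le R^2\le c$ at its start. If $R=0$, the state stays at zero and all intervals equal $\theta/K$. So let $R>0$ and $r=\theta R$. Each interval lasts at most $\theta/K\le1/2$, so the window lasts at most one time unit.

We consider finitely many initial intervals of the window and assume $V\le2R^2$ at the start of each. Step 3 gives this bound at the end of the last one, so the assumption propagates by induction.

*Step 1: single intervals.* Write $\hat v=v(\hat y)$. While $|x|\le2R$,
$$|\dot x-B\hat v|\le6\ell R+\omega|\hat v|\le\kappa\max\{KR,|\hat v|\}. \tag{18}$$
In both lines 2 and 3 of Algorithm 2, this gives $|x-\hat x|\le2r$. Since $\sqrt2R+2r<2R$, the state stays in the ball $|x|\le2R$, and (18) holds throughout. Search steps have $|\hat v|>KR\ge r$ and $|\xi_i|\le\kappa s_i$. Thus every search is a run.

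*Step 2: counting.* There are at most $K/\theta$ holds from line 2, and hence at most $2K/\theta$ searches. Call a travel stage *large* if it belongs to the outermost call and has the initial radius $r$.

By Proposition 3, the remaining stages of one search have total length at most $(1+T_m)P_mr$. Including the holds from line 2, the integral of $|\hat v|$ outside large stages is at most $ZR$.

Suppose there were $N$ large stages. Join the first $N$ of them into one path, replacing each intervening portion by a step with $h_i=0$ whose error is the displacement over that portion. Attach this step to the preceding stage. By (18), the path has
$$\Xi\le2ZR+6\ell R+\omega NP_mr\le(2Z+6\ell+1)R,\qquad D\le4R.$$
This contradicts Proposition 2. There are thus fewer than $N$ large stages, and
$$\int|\hat v|\,dt\le(Z+NP_m\theta)R\le C'\theta^{-1/2}R. \tag{19}$$
Here $C'$ is independent of $\theta$ and polynomially bounded in $\Lambda$.

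By Proposition 3, the number of intervals is at most
$$\frac K\theta+\Big(N+\frac{2K}\theta(1+4JT_m)\Big)C_mJ^{m-1}. \tag{20}$$

*Step 3: decay.* We have $|\nabla V|\le2\ell R$ on the ball, $|x-\hat x|\le2\theta R$ and $\omega\le\theta$. Evaluating the inequality of Assumption 1 at $\hat x$ gives
$$\begin{aligned}\dot V&\le-\epsilon V(\hat x)+2\ell r(4\ell R+|\hat v|)+2\ell R\big(2\ell r+\omega(3R+|\hat v|)\big)\\&\le-\epsilon V(x)+C''\theta R\,(R+|\hat v|),\end{aligned}$$
where $C''$ depends only on $\ell$ and $\epsilon$. By (19), at age $\tau$ of the window,
$$V(x)\le\big(e^{-\epsilon\tau}+C''(1+C')\sqrt\theta\big)R^2.$$

Fix $\theta$ as the largest number in $(0,1/4]$ with
$$C''(1+C')\sqrt\theta\le\min_{1/2\le\tau\le1}\big(e^{-\epsilon_{\rm ref}\tau}-e^{-\epsilon\tau}\big).$$
The right side is positive and at most $e^{-\epsilon_{\rm ref}}$. Hence $V\le2e^{-\epsilon_{\rm ref}\tau}R^2$ throughout, which closes the induction.

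By (20), the window ends after finitely many samples. At its end, $V\le e^{-\epsilon_{\rm ref}\tau}R^2$. A window opened at time $t$ therefore has
$$\eta=\max\{e^{-\epsilon_{\rm ref}t}V(x(0)),\bar w^2\}\le c,$$
and (3) follows.

A time interval of length one meets at most four windows, so (20) gives the bound on the number of samples. Since $|\hat v|\le2LR$, Proposition 3(c) with $A=2/\theta$ gives the minimum interval. All constants, and the reciprocal of the bound on $\omega$, are polynomial in $\Lambda$, of a degree depending only on $m$.

*Step 4: the event-triggered variant.* For a cut step, let $h_i$ be its actual duration. Shortening a step preserves all upper bounds on lengths and errors. A cut ends its call, so we do not count that stage as complete. Proposition 3(a),(b) and Steps 1–3 remain valid, apart from the minimum interval.

Until a cut occurs in a call with $k=1$, the direction $d(y(t))$ is continuous and lies within $\alpha_1$ of the line $S$. So there is a fixed unit vector $u\in S$ with $\langle d_i,u\rangle\ge3/5$ for all its steps. By (13) and (14), none of its stages is complete.

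Calls with $k=1$ therefore use only their initial radius. This removes one factor $J$: from Step 1 of Appendix C at $k=2$ if $m\ge2$, and from (20) if $m=1$. ∎

### E. Proof of Theorem 2

(a) Take $\dot y=-L\hat y+w$. Every $y\ne0$ is a possible initial state. By (3) with $w=0$, the interval $h$ assigned to it satisfies $|1-Lh|\le\sqrt2$, so $h<3/L$. Since $\omega>0$, the disturbance can keep all samples nonzero.

(b) Take $\dot y=-\lambda\hat y$ with $\lambda\in[1,L]$. The classical Chebyshev bound for polynomials of degree $j$ with value 1 at zero gives
$$\max_{\lambda\in[1,L]}\prod_{i<j}\big|1-\lambda(t_{i+1}-t_i)\big|\ge\left(\frac{\sqrt L-1}{\sqrt L+1}\right)^j\ge e^{-2j/(\sqrt L-1)}.$$
By (3), the left side is at most $\sqrt2\,e^{-\epsilon_{\rm ref}t_j/2}$. The claim follows.

(c) Put $\lambda=L^{1/m}$ and consider
$$\dot z=-z+w_0,\qquad\dot y_i=-\lambda^i\hat y_i+w_i\quad(1\le i\le m),$$
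with all coordinates initially equal to 1. In this part, subscripts denote coordinates. Along the flow of $v$ each coordinate is monotone, so the index is at most $\sqrt m$.

At a sample, put $G=\max\{|z|,\lambda|y_1|,\dots,\lambda^m|y_m|\}$, and let $\beta=\omega/\sqrt{m+1}$. We use disturbances that are constant on each interval, with $|w_i|\le\beta G$. They satisfy (2). Let $h$ be the length of the interval, and let $+$ mark values at its end.

We construct positive quantities $U_0,\dots,U_k$, with $k=m$ for STC and $k=m-1$ for ETC, and a constant $\beta_0=\beta_0(m,\omega)\in(0,1)$. They satisfy
$$U_i^+\ge\beta_0U_i\qquad(i\le k), \tag{21}$$
$$U_i^+<U_i\ \Longrightarrow\ U_{i+1}\le\frac{U_i}{\beta_0\lambda}\qquad(i<k), \tag{22}$$
$$U_{i+1}^+\ge\beta_0(U_i-U_i^+)\qquad(i<k). \tag{23}$$
In words, a mode can decrease only when the next faster one is small, and its decrease excites that faster mode again.

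In both cases take $U_0=z$ and $w_0=\beta G$. Then $z^+=e^{-h}z+(1-e^{-h})\beta G\ge\beta z$ and $z-z^+\le hG$. A decrease of $z$ requires $\beta G<z$.

*STC.* Here $h$ is known at the sample. Give $w_i$ modulus $\beta G$ and the sign of $(1-\lambda^ih)y_i$, with $\operatorname{sign}0=1$. For $U_i=|y_i|$,
$$U_i^+=|1-\lambda^ih|\,U_i+\beta hG.$$
Thus $U_i^+\ge\max\{\beta U_i,\beta hG\}$ and $U_i-U_i^+\le hG$. A decrease requires $\beta G<\lambda^iU_i$. This gives (21)–(23) with $\beta_0=\beta$.

*ETC.* Now $w$ must not depend on $h$. Put
$$U_i=|y_i|+\tfrac\beta8|y_{i+1}|\quad(1\le i<m),\qquad w_i=\rho_i\beta G\operatorname{sign}y_i\quad(1\le i\le m),$$
with $\rho\in[1/2,1]^m$ to be chosen. Let $Y_i=(y_i,y_{i+1})$, which is nonzero by induction. Its velocity $\dot Y_i$ is constant on the interval, with entries bounded by $2G$.

The determinant $\det(Y_i,\dot Y_i)$ is affine in $\rho$. In one coordinate its slope has modulus at least $\beta G|Y_i|/\sqrt2$. With $\beta_1=\beta/(6m)$, the inequality
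$$|\det(Y_i,\dot Y_i)|\ge\beta_1G|Y_i|$$
therefore fails on less than a fraction $1/m$ of the cube. Choose $\rho$ so that it holds for all $i<m$. Then, for every $h$,
$$|Y_i^+|\ge\max\{\beta_1|Y_i|/3,\ \beta_1hG\}.$$
Since $\frac\beta8|Y_i|\le U_i\le2|Y_i|$ and $U_i-U_i^+\le4hG$, we obtain (21) and (23) with $\beta_0=\beta\beta_1/48$.

If $\lambda^i|y_i|\le\beta G/4$, then $|y_i|$ grows by at least $h\beta G/4$, while $\frac\beta8|y_{i+1}|$ falls by at most that amount. A decrease of $U_i$ thus requires $G<4\lambda^iU_i/\beta$, and this also holds for $i=0$. Since $U_{i+1}\le2G/\lambda^{i+1}$, (22) follows.

*Counting.* Write $U_i(j)$ for the value at $t_j$, and put
$$F_i=\sum_{j<N}\max\Big\{0,\ \ln\frac{U_i(j)}{U_i(j+1)}\Big\},\qquad A_0=\ln\frac1{\beta_0},\qquad A=\ln(\beta_0^2\sqrt\lambda).$$
By (21), $F_i\le A_0N$. By (3), $F_0\ge\epsilon_{\rm ref}t_N/2-O(1)$, where $O(1)$ is independent of $N$. This proves the claim for $k=0$ and for bounded $L$. We may therefore assume $k\ge1$, $\lambda\ge4$ and $A\ge\max\{2A_0,\frac14\ln\lambda\}$.

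Fix $i<k$. Call $j$ a *drop* if $U_i(j+1)\le(1-\lambda^{-1/2})U_i(j)$. If there are $n_i$ drops below $N$, then
$$F_i\le A_0n_i+2N\lambda^{-1/2}.$$
For consecutive drops $j<j'$, (23) at $j$ and (22) at $j'$ give
$$\ln\frac{U_{i+1}(j+1)}{U_{i+1}(j')}\ge A+\ln U_i(j)-\ln U_i(j').$$
Sum over consecutive drops. The last two terms telescope, and $U_i$ is bounded by (3). Hence $F_{i+1}\ge An_i-O(1)$, and
$$F_i\le\frac{A_0}AF_{i+1}+2N\lambda^{-1/2}+O(1).$$
Iterating from $F_k\le A_0N$, we find
$$\frac{\epsilon_{\rm ref}t_N}2\le N\Big(A_0(A_0/A)^k+4\lambda^{-1/2}\Big)+O(1).$$
Since $A\ge(\ln L)/(4m)$, the bracket is at most a constant, depending on $m$ and $\omega$, times $J^{-k}$. This proves (c).

(d) Put $\mu=2L/\Lambda\in[1,L]$ and
$$v(y)=-\mu y+\sqrt{L^2-\mu^2}\,(-y_2,y_1,0,\dots,0).$$
This map is $L$-Lipschitz, and its index is at most $\Lambda$ by Proposition 1(a). Start $\dot y=v(\hat y)$ at a nonzero point of the $(y_1,y_2)$-plane. A hold of any duration $h$ multiplies $V$ by
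$$1-2\mu h+L^2h^2\ge1-4/\Lambda^2\ge e^{-8/\Lambda^2}.$$
Comparing with (3) gives $\liminf_jj/t_j\ge\epsilon_{\rm ref}\Lambda^2/8$. ∎
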